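# THE BIAS OF EFFICIENT DESIGNS FOR POLYNOMIAL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much bias must be accepted if a design for heteroscedastic polynomial quantile regression is to be fully efficient, when the fitted response is only approximate. For large degree the answer does not depend on the variance function. The maximum squared bias exceeds its least possible value by a factor of exactly $2$ if one design must serve for all degrees. The factor is exactly $\frac12\big(3+2\sqrt2-\sqrt{5+4\sqrt2}\big)=1.28197\ldots$ if the design may be tuned to the degree. We also identify the limiting bias of any positive continuous design with a Helson–Szegő constant, and deduce that the limiting minimax problem for untuned designs is convex.

## 1. Introduction

A design which minimizes variance is usually a poor one when the fitted response is wrong. Box and Draper (1959) showed this for polynomial alternatives, and Huber (1975) for alternatives filling an $L_2$-neighbourhood. In Huber's setting the conflict is extreme, since the classical optimal designs are discrete and have infinite maximum bias.

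Minimax compromises are known analytically for straight lines and for quadratics (Shi, Ye and Zhou 2003; Daemi and Wiens 2013). Higher degrees have been treated numerically, or within restricted families (Heo, Schmuland and Wiens 2001; Wiens 2018). Recently Wiens (2025) showed that minimax designs also minimize the bias under a bound on the variance, and Hu and Wiens (2026) extended the theory to M-estimation. This work concerns a given model, and does not say how severe the conflict is when the model is large.

Designs for quantile regression were studied by Dette and Trampisch (2012), and made model-robust by Kong and Wiens (2015). In the latter article the maximum bias depends on the design density $m$ and the scale function $\sigma$ only through $m/\sigma$, and is least when $m\propto\sigma$. Kong and Wiens suggest combining this allocation with clusters around the classical design points; see also Wiens (2023).

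An efficient allocation for a large model also contains the factor $\sigma$, which therefore cancels from the bias. This does not happen for least squares. For quantile regression one can thus hope to answer the following question with a single number: *what is the smallest maximum bias compatible with full efficiency, as the degree increases?*

In §2 we describe the loss and define efficiency. In §3 we treat designs which do not depend on the degree, and find that the answer is $2$. In §4 we allow arbitrary dependence on the degree, and prove matching upper and lower bounds of $1.28197\ldots$. The consequences for minimax designs are drawn in §5. Proofs are in the Appendix.

## 2. Approximate polynomial quantile regression

### 2.1 Maximum MSE

Following Kong and Wiens (2015), suppose that
$$Y=\boldsymbol f'(x)\boldsymbol\theta+n^{-1/2}\delta(x)+\sigma(x)\varepsilon,\qquad x\in[-1,1],$$
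where the errors are i.i.d. with $\tau$-quantile zero, $\int\delta\boldsymbol f\,dx=\boldsymbol 0$ and $\int\delta^2dx\le\eta^2$. We take $\boldsymbol f=(f_0,\dots,f_{p-1})'$ to be the orthonormal Legendre polynomials, and $\sigma$ to be continuous and positive. A *design* is a probability density $m$. Put
$$w=m/\sigma,\qquad M(h)=\int h\boldsymbol f\boldsymbol f'\,dx .$$

By Theorem 3 of Kong and Wiens, the asymptotic integrated mean squared error (MSE) of ordinary quantile regression, maximized over $\delta$, is a positive combination of
$$V_p(m)=p^{-1}\operatorname{tr}\{M(w)^{-1}M(m)M(w)^{-1}\},\qquad B_p(m)=ch_{\max}\{M(w)^{-1}M(w^2)M(w)^{-1}\}.$$
Here $ch_{\max}$ is the largest eigenvalue. The first quantity is proportional to the variance per parameter, and $\eta^2B_p$ is the maximum integrated squared bias. We study them as $p\to\infty$, the limit in $n$ having been taken first.

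Let $P$ be the orthogonal projection of $L_2[-1,1]$ onto the polynomials of degree less than $p$. Then
$$B_p(m)=\sup_{\deg u<p}\ \|wu\|^2/\|P(wu)\|^2. \tag{1}$$
Thus $B_p\ge1$, with equality for $m\propto\sigma$. If $m\notin L_2$ then $B_p=\infty$.

### 2.2 Efficient designs

With $\omega(x)=\pi^{-1}(1-x^2)^{-1/2}$, define
$$m_*\propto\sigma(x)(1-x^2)^{-1/4},\qquad V_*=\Big(\int\sigma\sqrt\omega\,dx\Big)^2,\qquad V(m)=\int\frac{\sigma^2\omega}{m}\,dx=V_*\int\frac{m_*^2}{m}\,dx .$$
The unique minimizer of $V$ is $m_*$. The following benchmark is in the tradition of Kiefer and Studden (1976), and we claim no novelty for it.

**Proposition 1.** *(i) For any designs $m_p$, $\liminf V_p(m_p)\ge V_*$. If $V_p(m_p)\to V_*$ along a subsequence, then $m_p\,dx\to m_*\,dx$ weakly along it.*

*(ii) For any design, $\liminf V_p(m)\ge V(m)$. If $m$ is bounded away from zero then $V_p(m)\to V(m)$.*

We call a sequence of designs *efficient* if $V_p(m_p)\to V_*$. The only efficient design not depending on $p$ is $m_*$.

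## 3. Designs which do not depend on the degree

Throughout, designs which are held fixed as $p\to\infty$ are assumed to satisfy $\int m\omega\,dx<\infty$. This holds whenever $m\in L_s$ for some $s>2$.

Put $x=\cos t$ and $z=e^{it}$, and view $w$ as an even function on the unit circle. Write $\oint$ for the mean over the circle, and $P_+$ for the map which retains the strictly positive powers of $z$ in a Fourier series. Define
$$B(m)=\sup_h\ \oint|P_+h|^2w\Big/\oint|h|^2w, \tag{2}$$
the supremum being over trigonometric polynomials. This constant was studied by Helson and Szegő (1960). It equals $1/(1-R^2)$, where $R$ is the maximal correlation between the past and the future of a stationary sequence with spectral density $w$.

**Theorem 1.** *(i) For any fixed design, $\liminf B_p(m)\ge B(m)$.*

*(ii) If $m$ is continuous and positive on $[-1,1]$ then $B_p(m)\to B(m)$.*

Part (ii) does not cover the unbounded density $m_*$. For this and related designs we have a bound valid in every degree.

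**Theorem 2.** *If $m\propto\sigma(x)(1-x^2)^{-\alpha}$ with $|\alpha|<1/2$, then*
$$\sup_pB_p(m)=\lim_pB_p(m)=B(m)=\sec^2\pi\alpha .$$
*In particular $B_p(m_*)\le2$ for all $p$ and all $\sigma$, and $B_p(m_*)\to2$.*

That this supremum is finite follows from the mean convergence theory of Jacobi series (Muckenhoupt 1969). The value of (2) for power weights is also known (see Krupnik 1987). The point of Theorem 2 is that the two are equal.

**Example 3.1.** Under homoscedasticity, $\alpha=0,\frac18,\frac14$ give limiting efficiencies $V_*/V$ of $.914$, $.979$ and $1$, with limiting biases $1$, $1.172$ and $2$. At low degrees the bound is conservative; for instance $B_2(m_*)=1.14$.

For least squares the weight in (1) is $m$, and for quantile regression weighted by $1/\sigma$ it is $m/\sigma^2$. We show in the Appendix that $4B\ge\oint w\oint w^{-1}$. By Theorem 1(i), the limiting bias of $m_*$ under either of these methods is therefore unbounded as $\sigma$ varies.

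## 4. Designs tuned to the degree

If $p$ is known then the density may oscillate in step with the regressors. Let $\vartheta\in(0,\pi/2)$ solve
$$\sin\vartheta+\tan\vartheta=1,$$
and put
$$b_*=\sec^2\vartheta=\tfrac12\Big(3+2\sqrt2-\sqrt{5+4\sqrt2}\Big)=1.28197\ldots .$$

**Theorem 3.** *For every continuous positive $\sigma$:*

*(i) every efficient sequence, or subsequence, of designs has $\liminf B_p(m_p)\ge b_*$;*

*(ii) there is an efficient sequence with $B_p(m_p)\to b_*$.*

No smoothness, symmetry or boundedness of the designs is assumed in (i).

The designs in (ii) have the following form. For $0<t<\pi$ and $0<r<1$, let
$$y=(p+\tfrac12)t-\tfrac\pi4,\qquad \phi=\exp\{\tfrac i2\arg(1-rz^2)\},\qquad c=\sin\vartheta\,(\tan\vartheta-\phi).$$
Then
$$m_p\propto\sigma\,|1-rz^2|^{-1/2}\,W,\qquad W=1+2\chi(t)\operatorname{Re}\frac{c}{e^{2iy}+\sqrt2-1}. \tag{3}$$
Here $\chi$ is a smooth cut-off vanishing near $0$ and $\pi$, and $r$ and $\chi$ tend slowly to $1$ as $p\to\infty$. The factor $W$ has about $p$ peaks and always exceeds $1/6$. So the optimum is reached by mild clustering, which leaves no gaps in the design.

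## 5. MSE minimizing designs

Consider the loss $\mathcal L_{\nu,p}=(1-\nu)V_p+\nu B_p$, with $0<\nu<1$. Up to a factor this is the loss of Kong and Wiens with $\eta^2$ proportional to $p$, so that bias and variance remain comparable. Put $\mathcal L_\nu=(1-\nu)V+\nu B$.

**Theorem 4.** *(i) $\mathcal L_\nu$ is a convex function of $\log w$, taken modulo constants. It has a unique minimizing design, which is symmetric if $\sigma$ is, and*
$$\inf_m\ \limsup_p\mathcal L_{\nu,p}(m)=\min_m\mathcal L_\nu(m).$$

*(ii) As $\nu\to0$ this value is $(1-\nu)V_*+2\nu+o(\nu)$. In contrast, the upper and lower limits in $p$ of $\inf_m\mathcal L_{\nu,p}(m)$ are both $(1-\nu)V_*+b_*\nu+o(\nu)$.*

## 6. Summary and concluding remarks

For a given degree, exact minimization of the variance leads to infinite bias. Asymptotic minimization costs only a universal factor. The density $\sigma(x)(1-x^2)^{-1/4}$ is efficient and never more than doubles the squared bias, whatever degree is eventually fitted. Knowledge of the degree reduces the factor to $b_*$, and no further.

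The gain from tuning is an asymptotic one, and we make no claim for (3) at low degrees. We have not determined the best efficiency of tuned designs under a bias bound strictly between $1$ and $b_*$.

## Appendix: Derivations

**Preliminaries.** On $(0,\pi)$ we use the norm $\|h\|^2=\pi^{-1}\int_0^\pi|h|^2dt$. The map $u\mapsto\tilde u=(\pi\sin t)^{1/2}u(\cos t)$ is an isometry from $L_2[-1,1]$, by which we transfer $P$ and $P^\perp=I-P$. Complex functions are extended to the circle by $h(-t)=\overline{h(t)}$, so that their Fourier coefficients $h_j$ are real. Let $H$ be the space of those in $L_2$ with $h=P_+h$.

The Legendre polynomials satisfy (Szegő 1975, Theorems 7.3.3 and 8.21.5)
$$|\tilde f_j|\le C,\qquad \big|\tilde f_j-\sqrt2\cos\{(j+\tfrac12)t-\tfrac\pi4\}\big|\le\frac{C}{(j+1)\sin t}. \tag{A.1}$$
By Stieltjes's integral (ibid., §8.5), $f_j(\cos t)$ is a multiple of
$$\operatorname{Im}\,z^{j+1}\int_0^1s^j\{(1-s)(1-sz^2)\}^{-1/2}ds.$$
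Hence $\tilde f_j=\operatorname{Re}(A_je^{i(j+1/2)t})$, where $A_j$ and each of its derivatives are bounded, uniformly in $j$, on compact subsets of $(0,\pi)$.

Write $\langle h\rangle=\sqrt2\operatorname{Re}(he^{-iy})$, with $y$ as in §4. By (A.1), $\|\langle z^j\rangle-\tilde f_{p-j}\|\to0$ for each integer $j$. Thus for $h\in L_2$,
$$\|\langle h\rangle\|\to\|h\|,\qquad\|P\langle h\rangle\|\to\|P_+h\|. \tag{A.2}$$
Let $\mathcal A=z(1-z^2)^4\,\mathbb R[z]$. For $a\in\mathcal A$, a fixed combination $u_p$ of the polynomials $(1-x^2)^2f_{p-4-j}$, $j\ge1$, has degree less than $p$ and satisfies
$$\tilde u_p=\langle a\rangle+O(p^{-1}\sin^3t). \tag{A.3}$$

We use the following facts from Hardy space theory (Helson and Szegő 1960; Garnett 1981, Chapters II and IV). If $\log w$ is not integrable then $B=\infty$. Otherwise let $F$ be the outer function with $|F|=w$ and $F(0)>0$, and put $\phi=w/F$. Then $1-1/B$ is the squared norm of the Hankel operator $v\mapsto(I-P_+)\phi v$ on $H$. Equivalently,
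$$B=\sup_{v\in H}\ \|v\|^2/\|P_+\phi v\|^2. \tag{A.4}$$
If also $w\in L_2[-1,1]$, then $F\mathcal A$ is dense in $H$ by Beurling's theorem.

**Proof of Proposition 1.** Let $N=M(m/\sigma^2)$. By the Gauss–Markov inequality,
$$pV_p\ge\operatorname{tr}N^{-1}\ge2\operatorname{tr}G-\operatorname{tr}G'NG$$
for any matrix $G$. Take a polynomial $g$ of degree $d$, divisible by $1-x^2$. Let $G$ send $f_j$ to $gf_j$ for $j<p-d$, and to $0$ otherwise. By (A.1), $p^{-1}\sum_{j<p}\tilde f_j^2\to1$ boundedly and locally uniformly. So, uniformly in $m$,
$$V_p(m)\ge2\int g\omega-\int g^2\omega m/\sigma^2-o(1).$$

Substitute $g=h\sigma(V_*/\omega)^{1/2}$. By approximation we obtain, uniformly in $m$,
$$V_p(m)/V_*\ge2\int hm_*-\int h^2m-o(1).$$
This holds first for continuous $h$ of compact support in $(-1,1)$, and then, by truncation, for all continuous $h$. The choices $h=1$ and $h=1+sh_1$, with $s$ small and of either sign, give (i). Letting $h$ approximate $m_*/m$ gives the lower bound in (ii).

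Now suppose that $w$, which may depend on $p$, is uniformly bounded away from zero. The matrix $\hat M(h)=M(w)^{-1}M(hw)$ represents multiplication by $h$, compressed to the polynomials in $L_2(w\,dx)$. We have $pV_p=\operatorname{tr}\hat M(1/w)\hat M(\sigma)$. For polynomial $\sigma$ this product differs from $\hat M(\sigma/w)$ by an operator of bounded rank and norm. By uniform approximation of $\sigma$,
$$V_p=p^{-1}\operatorname{tr}\{M(w)^{-1}M(\sigma)\}+o(1). \tag{A.5}$$
Finally $M(w)^{-1}\preceq M(1/w)$, and for fixed $m$ the same rank argument gives
$$\operatorname{tr}M(1/w)M(\sigma)=\operatorname{tr}M(\sigma/w)+o(p)=pV(m)+o(p).\qquad\square$$

The upper bounds in Theorems 1 and 3 rest on two lemmas. The second adapts a standard device for truncated Toeplitz matrices (Böttcher and Silbermann 1999).

**Lemma 1.** *Suppose that self-adjoint operators satisfy $0\preceq A_k\to A$ strongly and $K_k\to K$ in norm, with $K$ compact and $A+K\succeq0$. Then $A_k+K_k\succeq-o(1)I$.*

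**Proof.** Let unit vectors $v_k$ converge weakly to $v$ along a subsequence. Then $(K_kv_k,v_k)\to(Kv,v)$, and $(A_kv_k,v_k)\ge2(v_k,A_kv)-(A_kv,v)\to(Av,v)$. $\square$

**Lemma 2.** *Let $S(t,y)=\sum_ns_n(t)e^{-2iny}$ be positive on $[0,\pi]\times\mathbb R$. Suppose that $S$ is either continuous and free of $y$, or smooth and free of $y$ for $t$ near $0$ and $\pi$. Let $s_n'$ be the corresponding coefficients of $S^2$. Assume that $s_0'\le bs_0^2$ and*
$$\oint\big(s_0'|a|^2+\overline{s_1'}\,a^2\big)\le b\,\|P_+(s_0a+s_1\bar a)\|^2\qquad(a\in H). \tag{A.6}$$
*Then the designs $m_p\propto\sigma S\big(t,(p+\frac12)t-\frac\pi4\big)$ have $\limsup B_p(m_p)\le b$. Moreover $V_p(m_p)\to V(m)$, where $m\propto\sigma s_0$.*

**Proof.** Identify $f_{p-j}$ with $z^j$ and pad with zeros, so that each $M(h)$ acts on $H$. For polynomial $h$, multiplication by $h$ is a band matrix in the Legendre basis, with entries converging along each diagonal. By uniform approximation, two things then hold for continuous $h$: $M(h)$ converges strongly to $a\mapsto P_+ha$, and $M(h^2)-M(h)^2$ converges in norm to a compact operator.

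In the $(j,k)$ entry of $M(S-s_0)$, every term of the integrand oscillates with frequency at least $j+k$. Two integrations by parts bound this entry by $C(j+k)^{-2}$. Its limit is $\oint s_1z^{-j-k}$. Hence $M(S-s_0)$ converges in Hilbert–Schmidt norm to $a\mapsto P_+s_1\bar a$. The same argument applies to $S^2-s_0'$.

It follows that
$$bM(S)^2-M(S^2)=M(bs_0^2-s_0')+K_p,$$
where $K_p$ converges in norm to a compact operator. The strong limit of the left side is nonnegative by (A.6). Since $S$ is bounded away from zero, Lemma 1 and (1) give the bound on $B_p$.

The Hilbert–Schmidt norm of the $p\times p$ matrix $M(S)^{-1}-M(s_0)^{-1}$ is bounded, so (A.5) gives the limit of $V_p$. $\square$

**Proof of Theorem 1.** Part (ii) is Lemma 2 with $S=w$, together with (A.4).

For (i), suppose that $b=\liminf B_p<\infty$. By (1), (A.2) and (A.3), $\|wa\|^2\le b\|P_+wa\|^2$ for $a\in\mathcal A$. If $\log w$ is integrable, put $v=Fa$ and use (A.4) to get $B\le b$. If not, then by Szegő's theorem the closure of $w\mathcal A$ contains $z^{-k}1_{\{w>0\}}$ for every $k$. The inequality fails for these functions when $k$ is large, so this case cannot occur. $\square$

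**Proof of Theorem 2.** Here $\phi=e^{i\alpha(2t-\pi)}$ on $(0,\pi)$, and it has period $\pi$. Since $|\phi-\cos\pi\alpha|\le|\sin\pi\alpha|$, the Hankel norm is at most $|\sin\pi\alpha|$. Also
$$\oint\phi z^{2n}=\frac{\sin\pi\alpha}{\pi(n+\alpha)}\qquad(n\ge1), \tag{A.7}$$
and Hilbert's matrix has essential norm $\pi$. So equality holds, and $B=\sec^2\pi\alpha$. By Theorem 1(i) it remains to show that $B_p\le B$.

Put $\lambda=\frac12-\alpha$. A suitable multiple $e_j$ of $wC_j^\lambda$, where $C_j^\lambda$ is the Gegenbauer polynomial, has Fourier transform $i^js^{-\lambda}J_{j+\lambda}(s)$ (Watson 1944, §3.32). For $j-k$ odd, $\int e_je_k\,dx=0$. For $j-k=2d$, Plancherel's theorem and the Weber–Schafheitlin integral (ibid., §13.41) give
$$\int e_je_k\,dx=C_\alpha\,\frac{(-1)^d}{\Gamma(1-\alpha+d)\,\Gamma(1-\alpha-d)}\cdot\frac{\Gamma(\frac{j+k+1}2)}{\Gamma(\frac{j+k+1}2+2\lambda)} .$$
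Up to positive constants, the first fraction is $\oint wz^{j-k}$ and the second is $\int_0^1s^{j+k}(1-s^2)^{-2\alpha}ds$. Thus, for any real polynomial $a(z)=\sum a_jz^j$,
$$\Big\|\sum_ja_je_j\Big\|^2=C_\alpha'\int_0^1\Big\{\oint|a(sz)|^2w\Big\}(1-s^2)^{-2\alpha}ds .$$

Applying (2), after a shift and a reflection, for each $s$ gives
$$\Big\|\sum_{j<p}a_je_j\Big\|^2\le B\,\Big\|\sum_ja_je_j\Big\|^2.$$
The $e_j$ are complete in $L_2[-1,1]$, and those with $j\ge p$ lie in $\ker P$. Comparing codimensions shows that the latter span a dense subspace of $\ker P$. Hence $\|wu\|^2\le B\operatorname{dist}^2(wu,\ker P)=B\|Pwu\|^2$ whenever $\deg u<p$. $\square$

**Proof of Theorem 3(i).** Suppose that $B_p(m_p)\le b<b_*$ along an efficient subsequence. Put $\rho=(1-1/b)^{1/2}$ and $\kappa=(b-1)^{1/2}$, so that $\rho+\kappa<1$. By Proposition 1, $w_p\,dx\to w_*\,dx$ weakly, where $w_*\propto(\sin t)^{-1/2}$. By (1), every $Z=w_p\tilde u$ with $\deg u<p$ satisfies
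$$\|P^\perp Z\|\le\rho\|Z\|,\quad\text{equivalently}\quad\|P^\perp Z\|\le\kappa\|PZ\|. \tag{A.8}$$
We shall apply this to one slowly varying and one rapidly oscillating polynomial with the same amplitude. Constants $C$ depend only on $b$, and we pass to subsequences freely.

*Step 1: an elementary inequality.* Let $N_0,N_1,N_2,E\ge0$ and $N^2=N_0^2+N_1^2+N_2^2$. We claim that
$$(N_1^2+N_2^2)^{1/2}\le\rho N+E,\qquad N-N_2\le\kappa(N_0+N_1)+E \tag{A.9}$$
imply $N\le CE$.

By homogeneity and compactness it suffices to exclude $E=0$, $N=1$. In that case $s=(N_1^2+N_2^2)^{1/2}\le\rho$, and the Cauchy–Schwarz inequality gives $1\le\kappa\sqrt{1-s^2}+\sqrt b\,s$. The right side increases on $[0,\rho]$ to the value $\rho+\kappa<1$, a contradiction.

*Step 2: comparison with Fourier series.* Let $k$ range over $\frac12,\frac32,\dots$. For real $Z$, let $c_k(Z)$ and $s_k(Z)$ be its coefficients in the orthonormal bases $\{\sqrt2\cos kt\}$ and $\{\sqrt2\sin kt\}$. If $Z/\sin t$ is bounded in $L_1$, then (A.1) gives
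$$\|P^\perp Z\|=\Big\{\sum_{k>p}\tfrac12(c_k+s_k)^2\Big\}^{1/2}+O(p^{-1/2}). \tag{A.10}$$
Summing a geometric series,
$$R_p(Z):=\sum_{k>p}(c_k+is_k)^2=\frac i{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{Z(t)Z(t')e^{ip(t+t')}}{\sin\frac12(t+t')}\,dt\,dt'. \tag{A.11}$$
The integral converges absolutely, since $\sin\frac12(t+t')\ge(\sin t\sin t')^{1/2}$. The sums over $k>p$ of $c_k^2$, of $s_k^2$ and of $\frac12(c_k+s_k)^2$ differ by at most $|R_p(Z)|$.

*Step 3: an $L_2$ bound.* We show that
$$\limsup\|w_pg\|\le C\|w_*g\|\quad\text{whenever } g/\sin^{5/2}t\text{ is continuous on }[0,\pi]. \tag{A.12}$$
By Weierstrass's theorem it suffices to take $g=\tilde u$, where $u$ is a fixed polynomial divisible by $1-x^2$. Put $p'=p-1-\deg u$. Both $X=w_pg$ and $Y=\sqrt2X\cos p't$ satisfy (A.8).

Let $Z$ be either of them, so that $|Z|\le\sqrt2w_p|g|$. Take absolute values in (A.11), use the weak convergence of $w_p\,dx$, and apply Hilbert's inequality. This gives $\limsup|R_p(Z)|\le C\|w_*g\|^2$.

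Any weak limit of the measures $Ze^{ipt}dt$ is dominated by $\sqrt2w_*|g|\,dt$. By Bessel's inequality, the same bound therefore holds for $\limsup\sum_{p'<k<p}c_k^2(Z)$. Consequently (A.8) remains true, with error $C\|w_*g\|+o(1)$, when $P$ is replaced by truncation of the cosine series at $p'$.

Let $N_0,N_1,N_2$ be the $\ell_2$-norms of $c_k(X)$ over $(0,p')$, $(p',2p')$ and $(2p',\infty)$. We have
$$\sqrt2\,c_k(Y)=c_{|k-p'|}(X)+c_{k+p'}(X).$$
So the norm of $\sqrt2c_k(Y)$ is at least $N-N_2$ over $k>p'$, and at most $N_0+N_1$ over $k<p'$. Thus (A.9) holds with $E=C\|w_*g\|+o(1)$, and (A.12) follows from Step 1.

*Step 4: choice of amplitude.* For $a_\epsilon=z(1-z)^\epsilon(1+z)$, the argument of $a_\epsilon e^{-it/2}$ is $t+\epsilon(t-\pi)/2$. As $\epsilon\downarrow0$, the normalized measure $w_*^2|a_\epsilon|^2dt$ concentrates at $t=0$. This is where the exponent in $w_*$ is used.

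Recall that $F\mathcal A$ is dense in $H$. Given $\delta>0$, we can therefore find $a\in\mathcal A$ and a nonzero real continuous $g$, compactly supported in $(0,\pi)$, with
$$\|w_*(ae^{-it/2}-g)\|\le\delta\|w_*g\|.$$
Now put $X=w_pg$, $Y=\sqrt2X\cos(pt-\frac\pi4)$ and $N=\lim\|X\|$. Then $0<\|w_*g\|\le N<\infty$. By (A.3), (A.8) and (A.12),
$$\|P^\perp Y\|\le\kappa\|PY\|+C\delta N+o(1). \tag{A.13}$$
For each integer $l$, polynomial approximation and (A.12) also give
$$\|P^\perp(X\cos lt)\|^2+\|P^\perp(X\sin lt)\|^2\le\rho^2N^2+o(1). \tag{A.14}$$

*Step 5: conclusion.* The part of $X$ at frequencies near $p$ must be separated. Let $Xe^{ipt}\to\zeta$ weakly in $L_2$, and put
$$X'=X-2\operatorname{Re}(\zeta e^{-ipt}).$$
Then $X'e^{ipt}\to0$ weakly, whence $R_p(X')\to0$.

Let $N_0',N_1',N_2$ be the limiting norms of $s_k(X')$ over $(0,p)$, $(p,2p)$ and $(2p,\infty)$. By Step 2, the norm of $c_k(X')$ over $(0,p)$ also tends to $N_0'$. Put $N_j^2=N_j'^2+\|\zeta\|^2$ for $j=0,1$. Then $N^2=N_0^2+N_1^2+N_2^2$.

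By Step 2, the left side of (A.14) equals
$$\tfrac14\Big(\sum_{k>p-l}+\sum_{k>p+l}\Big)\{c_k^2(X)+s_k^2(X)\}+\tfrac12\operatorname{Im}\{R_p(X\cos lt)+R_p(X\sin lt)\}+o(1).$$
Let $p\to\infty$ and then $l\to\infty$. The terms $R_p$ vanish by (A.11) and the Riemann–Lebesgue lemma. The part $X'$ contributes $N_1'^2+N_2^2$. The part $X-X'$, whose squared norm tends to $2\|\zeta\|^2$, is counted in only one of the two sums and contributes $\|\zeta\|^2$. Cross terms vanish by weak convergence. This proves the first inequality of (A.9), with $E=0$.

For the second, note that the inner product of $Y$ with $\sqrt2\cos(kt-\frac\pi4)$ is
$$\{c_{|k-p|}(X)+s_{k+p}(X)\}/\sqrt2 . \tag{A.15}$$
With (A.10), this gives $\liminf\|P^\perp Y\|\ge(N-N_2)/\sqrt2$. Next write
$$Y=\sqrt2X'\cos(pt-\tfrac\pi4)+\sqrt2\operatorname{Re}(\zeta e^{-2ipt+i\pi/4})+\sqrt2\operatorname{Re}(\zeta e^{-i\pi/4}).$$
The first two terms are weakly null and have a fixed compact support. By (A.1), their Legendre coefficients may be replaced by the corresponding trigonometric inner products, with error $o(1)$ in $\ell_2$.

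By (A.15) for $X'$, the projection of the first term has norm at most $(N_0'+N_1')/\sqrt2+o(1)$. The projection of the second tends to zero. The third term is fixed, and hence asymptotically orthogonal to these projections. Therefore
$$\limsup\|PY\|^2\le\tfrac12(N_0'+N_1')^2+2\|\zeta\|^2\le\tfrac12(N_0+N_1)^2,$$
by Minkowski's inequality.

Now (A.13) gives (A.9) with $E=C\delta N$. For small $\delta$ this contradicts Step 1. $\square$

**Proof of Theorem 3(ii).** Now put $b=b_*$, $q=\sqrt2-1$, and
$$\rho=\sin\vartheta\approx.46899,\qquad\kappa=\tan\vartheta\approx.53101,\qquad\beta=\kappa\rho\approx.24904 .$$
From $\kappa+\rho=1$ and $\kappa^2-\rho^2=\beta^2$ we get $\beta^2=\kappa-\rho$ and $\beta^4=1-4\beta$. Hence $(1+\beta^2)^2=2(1-\beta)^2$, and then
$$1-\beta^2=2\rho,\quad1-\beta=\sqrt2\kappa,\quad\rho^2=q\kappa,\quad b=2-\rho-\beta=\sqrt2-\kappa\beta. \tag{A.16}$$
The closed form of $b_*$ follows from $b=1+\kappa^2=\kappa/q$.

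We first verify (A.6) for $r=1$ and $\chi\equiv1$, and then regularize.

*Step 1: the quadratic form.* For $0<r\le1$ let $F=(1-rz^2)^{-1/2}$ and $w=|F|$. Then $\phi=w/F$ is as in §4, and $c=\beta-\rho\phi$. Since $|\arg\phi|\le\pi/4$, we have
$$\Delta:=\phi+\bar\phi-\sqrt2\ge0,\qquad|c|^2=q\kappa^2(1-\Delta),\qquad\operatorname{Re}c<0 .$$
As $y$ varies, $(e^{2iy}+q)^{-1}$ traces the circle with centre $-\frac12$ and radius $1/(2q)$. Thus $W\ge1-\kappa/\sqrt q>1/6$, for any $0\le\chi\le1$.

Take $\chi\equiv1$. For $n\ge1$, the coefficient of $e^{-2iny}$ in $W$ is $c(-q)^{n-1}$. Since $1-q^2=2q$, the coefficients of $1$ and $e^{-2iy}$ in $W^2$ are
$$\mu_0=1+|c|^2/q=b-\kappa^2\Delta,\qquad\mu_1=2c-|c|^2 .$$
Let $S=wW$, $v=Fa$ and $g=\phi v=\sum g_jz^j$. Then (A.6) asserts the nonnegativity on $H$ of
$$Q_r(v)=b\|P_+(g+c\bar g)\|^2-\oint\big(\mu_0|g|^2+\bar\mu_1g^2\big).$$

We have $c\bar g=\beta\bar g-\rho\bar v$ and $P_+\bar v=0$. Hence
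$$\|P_+(g+c\bar g)\|^2=\sum_{j\ge1}(g_j+\beta g_{-j})^2=\|g\|^2+\beta\oint g^2-2\rho\sum_{j\ge1}g_{-j}^2-(1+\beta)g_0^2 .$$
Comparing powers of $\phi$, with the help of (A.16), gives
$$(b\beta-\bar\mu_1)\phi^2=\sqrt2\,b\rho\phi+\beta^2-\beta\Delta(\rho\phi^2+\beta\phi).$$
As $\oint v^2=0$, we conclude that
$$Q_r(v)=\oint\Delta\big\{\kappa^2|v|^2-\beta(\rho\phi^2+\beta\phi)v^2\big\}+2b\rho\Big\{\frac1{\sqrt2}\oint\phi v^2-\sum_{j\ge1}g_{-j}^2\Big\}-b(1+\beta)g_0^2. \tag{A.17}$$

*Step 2: the first two terms are nonnegative.* For the first term this holds because $\beta(\rho+\beta)<\kappa^2$.

For the second, let $\Gamma=(\oint\phi z^{j+k})_{j,k\ge1}$. The expression in braces is $2^{-1/2}(\Gamma v,v)-\|\Gamma v\|^2$. The entries with $j+k$ odd vanish. Since $\phi=\{(1-rz^2)/(1-rz^{-2})\}^{1/4}$, collapsing the contour in the variable $z^2$ onto $[0,r]$ gives
$$\oint\phi z^{2n}=\frac1{\sqrt2\pi}\int_0^rx^{n-3/4}\Big(\frac{1-rx}{r-x}\Big)^{1/4}dx .$$
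So $\Gamma$ is a moment matrix, and $\Gamma\succeq0$. Also $\|\Gamma\|\le\sup|\phi-2^{-1/2}|\le2^{-1/2}$. The claim follows.

*Step 3: $Q_1\ge0$.* All the symbols are functions of $z^2$, so odd and even $v$ may be treated separately. For odd $v$ we have $g_0=0$, and Step 2 suffices.

For even $v=z^2f(z^2)$, with $f$ a real polynomial, put
$$I_n=\int_0^1f(x)x^{n+1/4}dx,\qquad h(x)=(1-x)^{1/2}f(x),$$
and let $\|h\|$ be the $\ell_2$-norm of the Taylor coefficients of $h$.

We have $|1-z^2|=\Delta(\Delta+2\sqrt2)\le(2+\sqrt2)\Delta$. Hence $\kappa^2\oint\Delta|v|^2\ge.082\|h\|^2$. By (A.7) with $\alpha=\frac14,\frac12,\frac34$, the rest of the first term of (A.17) equals
$$\frac{\beta\rho}{\sqrt2\pi}\int_0^1f^2x^{5/4}(1-x^{1/4})(x^{1/4}-\beta)\,dx .$$
This is at least $-.001\|h\|^2$, because the integrand is negative only for $x<\beta^4<.004$, where $f^2\le2\|h\|^2$.

Again by (A.7), the other two terms of (A.17) sum to
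$$\frac{b\rho}{\pi^2}\Big\{\pi\int_0^1f^2x^{5/4}dx-\sum_{n\ge1}I_n^2-\frac{I_0^2}{1-\beta}\Big\}. \tag{A.18}$$
To bound this we use a strengthened Hilbert inequality:
$$\tfrac94I_1^2+\sum_{n\ge1}I_n^2\le\pi\int_0^1f^2x^{5/4}dx. \tag{A.19}$$

To prove (A.19), note that the powers of $x$ have Gram matrix $(j+k+\frac94)^{-1}$ in $L_2(x^{5/4}dx)$. Put $\gamma_0=\frac{13}4$, and $\gamma_k=1$ for $k\ge1$. By Schur's test it suffices to find $\xi_k>0$ with
$$\sum_{k\ge0}\frac{\gamma_k\xi_k}{j+k+9/4}\le\pi\xi_j\qquad(j\ge0).$$
Take $\gamma_0\xi_0=\sqrt{13/2}$, and $\xi_k=(k+\frac98)^{-1/2}$ for $k\ge1$. By convexity, the terms with $k\ge1$ sum to at most $\int_{13/8}^\infty s^{-1/2}(s+j+\frac98)^{-1}ds$. By Jensen's inequality, the term with $k=0$ is at most the same integral over $(0,\frac{13}8)$. These add to $\pi(j+\frac98)^{-1/2}$, which settles $j\ge1$. For $j=0$ the sum is at most
$$\tfrac49\sqrt{13/2}+\tfrac{4\sqrt2}3\arctan\tfrac3{\sqrt{13}}<2.45<\pi\xi_0 .$$
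This proves (A.19).

Since $1-\beta>\frac49+.306$, the Cauchy–Schwarz inequality gives
$$\frac{I_0^2}{1-\beta}\le\tfrac94I_1^2+\frac{(I_0-I_1)^2}{.306},\qquad(I_0-I_1)^2\le\|h\|^2\sum_{n\ge0}\Big(\int_0^1x^{n+1/4}\sqrt{1-x}\,dx\Big)^2 .$$
The integral for $n=0$ is $.4994\ldots$. The others are at most $\frac{\sqrt\pi}2(n+\frac54)^{-3/2}$, because $1-x\le-\log x$. The sum is therefore less than $\frac14+\frac{2\pi}{49}<.38$.

As $b\rho/\pi^2<.061$, the expression (A.18) is at least $-.076\|h\|^2$. Hence
$$Q_1(v)\ge(.082-.001-.076)\|h\|^2\ge0 .$$

*Step 4: regularization.* As $r\to1$, $\phi$ converges boundedly almost everywhere. The first two terms of (A.17) thus define nonnegative operators which converge strongly. The last term has rank one and converges in norm. By Lemma 1, given $\epsilon>0$, we have $Q_r(v)\ge-\epsilon\|v\|^2$ for all $r$ near $1$. Fix such an $r<1$, for which all the symbols are smooth.

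Now replace $c$ by $\chi c$. Points have zero logarithmic capacity. So we can choose a smooth even $\chi$ with values in $[0,1]$, vanishing near $0$ and $\pi$, such that $1-\chi$ is arbitrarily small in the Sobolev space $H^{1/2}$. The same then holds for $1-\chi^2$, and for the products of these functions with fixed smooth functions.

The replacement does not increase $\mu_0$. It changes the other parts of $Q_r$ through Hankel operators whose symbols are sums of such products. The Hilbert–Schmidt norm of a Hankel operator is at most the $H^{1/2}$-norm of its symbol, so we can ensure that the new form is at least $-2\epsilon\|v\|^2$.

Since $W>1/6$, the left side of (A.6) is at least $\|v\|^2/36$. Hence, for small $\epsilon$, Lemma 2 applies with $b_*/(1-72\epsilon)$ in place of $b$. The limiting variance is that of the design proportional to $\sigma|1-rz^2|^{-1/2}$, and this tends to $V_*$ as $r\to1$.

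A diagonal choice now gives an efficient sequence with $\limsup B_p\le b_*$. Part (i) gives convergence. $\square$

**Proof of Theorem 4.** (i) Theorem 1 and Proposition 1 give $\liminf\mathcal L_{\nu,p}(m)\ge\mathcal L_\nu(m)$, with convergence for positive continuous $m$. Such designs suffice to approach the infimum, as one sees by replacing $w$ by its Poisson means on the circle. This does not increase $B$, since by (2) the condition $B\le b$ is a rotation-invariant family of linear inequalities in $w$. By Jensen's inequality, the upper limit of $V$ does not increase either.

Put $h=\log w$. By interpolation with change of measure (Stein and Weiss 1958), the logarithm of the norm of $P_+$ on $L_2(e^h)$ is convex in $h$. By Hölder's inequality,
$$V=\int\sigma e^hdx\int\sigma e^{-h}\omega\,dx$$
is log-convex, and strictly so modulo constants. This gives convexity, uniqueness and symmetry.

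For existence, note that the projection onto the constants is a difference of two shifts of $P_+$. Its squared norm in $L_2(w)$ is $\oint w\oint w^{-1}$, which is therefore at most $4B$. So $\oint e^{|h|}$ is bounded on any set of designs on which $V$ and $B$ are bounded.

On such a set, $V$ is lower semicontinuous for $L_2$-convergence of $h$, by Fatou's lemma. So is $B$, by (A.4), since $\phi$ then converges in $L_2$. Weak compactness and Mazur's lemma yield a minimizer.

(ii) Comparison with $m_*$ shows that the minimizer has $B\le2$, and that its $V$ tends to $V_*$ as $\nu\to0$. It therefore tends to $m_*$ in measure. By the exponential bound above, $h$ converges in $L_2$. Semicontinuity gives $B\to2$, and with it the first expansion.

For tuned designs, Theorem 3(ii) gives the upper bound $(1-\nu)V_*+b_*\nu$. If the lower bound failed, there would be $b<b_*$, $\nu_k\to0$, $p_k\to\infty$ and designs $m_k$ with
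$$\mathcal L_{\nu_k,p_k}(m_k)\le(1-\nu_k)V_*+b\nu_k,\qquad V_{p_k}(m_k)\ge V_*-\nu_k^2 ,$$
the second inequality coming from Proposition 1(i). These designs would be efficient, with $B_{p_k}(m_k)\le b+\nu_k$, contrary to Theorem 3(i). $\square$
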